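# Open Sets, Decoding and Densities in the Representation Space of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear representation sends trees to vectors of $\mathbb R^d$. For strings, the directions of these vectors can accumulate on a Cantor set of arbitrarily small dimension, even after the weights are perturbed. We show that branching generically rules this out. If the alphabet has a symbol of arity at least two and the weights avoid a proper algebraic set, then the directions of trees are dense in a non-empty open set $U$. For a fixed such representation with rational weights, and a fixed compact part of $U$, a polynomial-time algorithm turns any rational target direction into a tree that matches it within $\varepsilon$. The tree has $O(\log(1/\varepsilon))$ nodes, which is optimal. If the representation is moreover positive and nonsingular, the direction of a large random tree converges in law to a measure carried by $U$. Under this measure, every non-constant ratio of linear forms with non-negative denominator has a density.

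**Keywords:** Rational tree series, Linear representation, Decoding, Limit set, Blackwell measure

## 1. Introduction

A rational tree series maps each tree $t$ to a vector $\mu(t)$ before applying a linear form. Rabusseau and Denis (2014) proposed to solve optimization problems on trees in this vector space, where continuous methods are available. The difficulty is to come back. They note that, with the representation as part of the input, one cannot decide whether some tree lies near a given point. Their algorithm generates trees alongside a Markov chain and never converts the states of the chain into nearby trees. This leaves a basic question open: how much of the space do the trees occupy?

Strings suggest a discouraging answer. Consider an objective that depends on the direction of $\mu(t)$, such as the posterior probability of a hidden state or the angle with a target vector. If each letter acts by a strongly contracting positive matrix, the directions of long strings cluster on a Cantor set, which a continuous sampler misses almost surely. The limit law of the posterior, introduced by Blackwell (1957), is then singular.

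We prove that trees behave differently, however strong the contraction.

- For generic weights of arbitrary signs, in every dimension, the limit set of the representation is the closure of an open set $U$. For a fixed representation, points of $U$ can be decoded by trees of optimal size (Theorem 3.1). If some invertible context expands and another contracts, the vector itself can be matched up to sign (Corollary 3.1).
- For generic, positive and nonsingular weights, maximizing a continuous function of the direction over large trees amounts to maximizing it over $U$ (Corollary 4.1). Under the same assumptions, each posterior probability of a large random tree has an absolutely continuous limit law (Theorem 4.1).

Trained decoders for tree embeddings go back to Pollack (1990); see Paaßen et al. (2020) for a more recent one. Our construction is closer to results stating that sums of many fractal sets have interior, proved for several classes of sets by Feng and Wu (2020). We borrow this idea, but a representation offers no addition, and the summands must be produced inside a nonlinear, non-conformal recursion. The covering argument behind the decoder is the one used for blenders (Bonatti and Díaz, 1996).

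For products of finitely many matrices, absolute continuity is known for almost every parameter in certain families (Bárány et al., 2012), and under arithmetic conditions combined with weak contraction or large entropy (Bourgain, 2012; Kittle, 2023). We need no condition of these kinds. From Kittle we take the strategy of summing a measure of roughness over scales, and of conditioning to obtain almost linear sums. The preprint arXiv:2612.26946 combines Fourier decay and convolution to obtain an absolutely continuous component for a scalar recursion on Galton–Watson trees. Our main obstacle is that a large random tree has, in the limit, only one infinite branch.

Section 2 collects definitions and known results. Section 3 constructs the open set and the decoder, and Section 4 treats random trees. Section 5 gives examples that delimit the theorems, and Section 6 lists what remains open.

## 2. Preliminaries

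**Linear Representations and Directions.** Let $\mathcal F$ be a finite ranked alphabet containing a constant, and let $V=\mathbb R^d$ with $d\ge2$ and $D=d-1$. A *linear representation* assigns a $p$-linear map $\mu(f):V^p\to V$ to each symbol $f$ of arity $p$, and hence a vector $\mu(t)$ to each tree. The coefficients of these maps are the *weights*. Fixing all arguments of $\mu(f)$ but one gives a *partial map*. A context $g$ acts by a matrix, also written $g$, and $\Gamma$ is the monoid of those that are invertible. The *size* $|t|$ is the number of nodes.

Let $\mathbf P$ be the projective space of $V$, with the angle metric. If $\mu(t)\neq0$, its class $[t]\in\mathbf P$ is the *direction* of $t$. Let $\mathcal K$ be the closure of the set of directions. A context with $k$ holes induces a smooth map from an open subset of $\mathbf P^k$ to $\mathbf P$, which we call an *operation*. By continuity, operations send $\mathcal K^k$ into $\mathcal K$ wherever they are defined.

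**Definition 2.1.** *A representation is* generic *if the following conditions hold.*

*(G1) Some $\mu(t)$ is non-zero, and no non-zero homogeneous polynomial vanishes on all context matrices.*

*(G2) For some symbol of arity at least two and some tuple of vectors, two of the partial maps are invertible.*

We use (G1) in the following form.

**(Z)** A non-zero polynomial in several matrices, homogeneous in each, is non-zero at some tuple from $\Gamma$. The same holds for polynomials in several vectors and tuples of vectors $\mu(t)$.

For matrices, multiply by the determinants and substitute one variable at a time. For vectors, compose with $g\mapsto g\mu(t_0)$, where $\mu(t_0)\ne0$.

**Definition 2.2.** *A representation is* positive *if all its weights are positive. It is* nonsingular *if every partial map is invertible whenever the fixed arguments have positive entries.*

The main examples are *hidden Markov trees*,
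$$\mu(f)(x_1,\dots,x_p)=e_f\odot A_{f,1}x_1\odot\cdots\odot A_{f,p}x_p,$$
where $\odot$ is the entrywise product, the $e_f$ are positive vectors and the $A_{f,i}$ are positive invertible matrices. These representations, and all those close enough to them, are positive and nonsingular.

**Proposition 2.1.** *If $\mathcal F$ has a symbol $f$ of arity $p\geq2$, then all representations outside a proper algebraic set are generic. The same holds within the family of hidden Markov trees.*

*Proof.* Let $a$ be a constant. Let $G_1,G_2$ be the first two partial maps of $\mu(f)$ at $(\mu(a),\dots,\mu(a))$. By Jordan's theorem, there is $N$ such that $N$-th powers commute in every finite subgroup of $PGL_d(\mathbb C)$. Consider the following Zariski open conditions:

- $G_1$ and $G_2$ are invertible;
- $G_1^N$ and $G_2^N$ do not commute in $PGL_d$;
- the conjugations by words in $G_1,G_2$ span $\mathrm{End}(\mathfrak{sl}_d)$.

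They imply genericity. Indeed, the Zariski closure in $PGL_d(\mathbb C)$ of the monoid generated by $G_1,G_2$ is an infinite group. Its Lie algebra is non-zero and invariant under conjugation, so it is $\mathfrak{sl}_d$.

Each condition holds for some pair. For the third, take two generators of a dense subgroup of $SL_d(\mathbb R)$ (Kuranishi, 1951) and apply Burnside's theorem. Hence all three hold for some pair $(G,GP)$ with $G,P$ positive and invertible, since such pairs form an open set. Rescale $P$ so that it fixes a positive vector $x$. This pair is realized by the hidden Markov tree with $\mu(a)=x$, $A_{f,2}=GP$, $A_{f,i}=G$ for $i\neq2$, and $e_f=(Gx)^{1-p}$ entrywise. □

**Products of Matrices.** We write $G^\wedge$ for the action of $G$ on $\Lambda^2V$. A matrix is *proximal* if it has a simple eigenvalue whose modulus exceeds that of all others. A semigroup is *strongly irreducible* if it preserves no finite union of proper non-zero subspaces.

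**Theorem 2.1** (Goldsheid and Margulis (1989); see Benoist and Quint (2016), Chapter 6)**.** *A Zariski dense subsemigroup of $GL_d(\mathbb R)$ contains a matrix whose $d$ eigenvalues have distinct moduli.*

Under (G1), this applies to $\mathbb R^*\Gamma$. Thus $\Gamma$ has an element that is proximal on both $V$ and $\Lambda^2V$. By Zariski density, $\Gamma$ is also strongly irreducible on $\Lambda^2V$.

**Theorem 2.2** (Benoist and Quint (2016), Lemma 14.11)**.** *Let $M_i$ be a product of $i$ independent invertible matrices with a common law that has a finite exponential moment. Suppose that its support generates a strongly irreducible semigroup containing a proximal matrix. Then there are $c,\ell_0>0$ such that, for all $i\ge\ell\ge\ell_0$, all vectors $v$ and all linear forms $\omega$,*
$$\mathbb P\big(|\omega M_iv|<e^{-\ell}|\omega|\,|M_iv|\big)\le e^{-c\ell}.$$

**Large Random Trees.** Assume that $\mathcal F$ has a symbol of arity at least two. Let $\pi=\lambda_\pi\circ\mu_\pi$, where $\mu_\pi$ is a positive representation of any dimension, possibly one, and $\lambda_\pi$ is a positive linear form. Let $t_n$ be drawn among the trees of size $n$ with probability proportional to $\pi$. Here $n$ ranges over the sizes that occur. The uniform distribution is an example.

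We may assume that $\pi$ is a coordinate of $\mu_\pi$. To see this, embed the space by $x\mapsto(\lambda_\pi(x),x)$ and read each argument through the left inverse $(s,x)\mapsto x+\eta(s-\lambda_\pi(x))\mathbf 1$. The new weights are positive for small $\eta>0$.

Call the coordinates *states*. The series $Z_q(z)=\sum_t\mu_\pi(t)_qz^{|t|}$ solve a positive, irreducible, nonlinear polynomial system. They are finite at their common radius of convergence $z_0$, where the Jacobian of the system has spectral radius one (Flajolet and Sedgewick, 2009, Theorem VII.6 and its proof). Give a rule $q\to f(q_1,\dots,q_p)$ of weight $w$ the probability $z_0w\prod_iZ_{q_i}(z_0)/Z_q(z_0)$. This defines a critical multi-type Galton–Watson tree, with law $\mathbb P_q$ from the state $q$. Started from the state of $\pi$ and conditioned on size $n$, it produces $t_n$.

A *prefix* is a finite top part of a derivation. Its *open leaves* carry a state but no rule yet. We use the following facts.

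**(B1)** $\mathbb P_q(\text{height}\ge k)$ is of order $1/k$ (Joffe and Spitzer, 1967).

**(B2)** The conditioned trees converge locally to an infinite tree with law $\hat{\mathbb P}_q$ and a single infinite branch, the *spine* (Stephenson, 2018, Section 3). Let $\mathbf b$ be the positive right eigenvector of the mean matrix. For a prefix $\tau$ and an open leaf $v$ of state $q'$,
$$\hat{\mathbb P}_q(\tau\text{ is a prefix and }v\text{ is on the spine})=\frac{\mathbf b_{q'}}{\mathbf b_q}\,\mathbb P_q(\tau\text{ is a prefix}).$$
Given this event, the subtrees at the open leaves are independent, with law $\hat{\mathbb P}$ at $v$ and $\mathbb P$ elsewhere.

**Notations.** The letters $c,C$ denote positive constants that may depend on $\mu$ and $\pi$. We write $x\asymp y$ when $cy\le x\le Cy$.

## 3. Decoding in the Representation Space

Our first result describes the set of directions and shows how to return from it to trees.

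**Theorem 3.1.** *Let $\mu$ be generic. There is a non-empty open set $U\subseteq\mathcal K$, invariant under $\Gamma$, with the following properties.*

*i) The closure $\overline U$ is the limit set of $\Gamma$, that is, the smallest non-empty closed invariant subset of $\mathbf P$.*

*ii) For every compact $E\subset U$ there is $C_E$ such that, for all $x\in E$ and $k\ge1$, some tree of size at most $C_Ek$ has its direction within $2^{-k}$ of $x$.*

*iii) For fixed rational weights and fixed $E$, such a tree can be computed from a rational $x$ with $O(k)$ arithmetic operations, in time polynomial in $k$ and the bit size of $x$.*

There are at most $C^n$ trees of size at most $n$. The size in ii) is therefore optimal up to a constant whenever $E$ has interior.

### 3.1. Two Operations

Fix $\gamma\in\Gamma$ as in Theorem 2.1. Let $e$ be its dominant eigenvector and $H$ the complementary invariant hyperplane. Identify the directions outside $H$ with $\mathbb R^D$, with origin at the direction of $e$. In this *chart*, $\gamma$ acts as an invertible linear map $A$. We choose a Euclidean norm with $\|A\|<1$.

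By (Z), some tree has its direction at a point $w\ne0$ of the chart. Hence $\mathcal K$ contains all the points $A^kw$, and also $0$.

**Lemma 3.1.** *There are a closed ball $\Omega$ centered at $0$ and an operation $\beta:\Omega^2\to\mathring\Omega$ whose two partial derivatives are invertible and have norm at most $1/4$ on $\Omega^2$.*

*Proof.* By (G2) and (Z), we can fill all but two arguments of some symbol with trees so that the resulting bilinear map $b$ satisfies $\det b(\cdot,y)\det b(x,\cdot)\not\equiv0$. By (Z), choose $g_1,g_2\in\Gamma$ such that this product is non-zero at $(g_1e,g_2e)$. Then choose $g\in\Gamma$ with $g\,b(g_1e,g_2e)\notin H$.

The operation $g\,b(g_1\cdot,g_2\cdot)$ takes values in the chart and has invertible partial derivatives near $(0,0)$. Take $\Omega$ small, and then compose with a large power of $A$. □

**Lemma 3.2.** *Let $m=D^2$ and $y\in\Omega$. There is an $m$-ary operation $\Phi$ that sends $(y,\dots,y)$ into the chart and whose partial derivatives $L_1,\dots,L_m$ at this point span the $D\times D$ matrices.*

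*Proof.* Composing $\beta$ with itself gives an $m$-ary operation $\Phi_0$ with invertible partial derivatives on $\Omega^m$. For $m=1$, take the identity. Consider $\Phi_0(g_1\cdot,\dots,g_m\cdot)$. After clearing denominators, the required property is the non-vanishing of a polynomial homogeneous in each $g_i$.

This polynomial is not zero. Indeed, a projective map fixing $y$ can have any invertible derivative there, and the space of matrices has a basis of invertible matrices. Now apply (Z). □

### 3.2. Filling a Ball

We arrange infinitely many adjustable subtrees so that the $n$-th one lies at depth $O(\log n)$. For a sequence $\mathbf y=(y_n)_{n\ge1}$ in $\Omega$, the equations
$$x_n=\beta\big(y_n,\beta(x_{2n},x_{2n+1})\big),\qquad n\ge1,$$
define a contraction in the supremum norm. They therefore have a unique solution in $\Omega$, and we set $\Psi(\mathbf y)=x_1$. The same contraction estimate gives
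$$|x_n(\mathbf y)-x_n(\mathbf y')|\le\sup_{k\ge n}|y_k-y'_k|.$$
If all $y_n$ lie in $\mathcal K$, iterating from the zero sequence shows that $\Psi(\mathbf y)\in\mathcal K$.

Suppose that $n$ has $l$ binary digits. The chain rule along the path from $1$ to $n$ gives $\partial_n\Psi(\mathbf y)=T_1(\mathbf y)\cdots T_l(\mathbf y)$, where for some constant $C_0$,
$$\|T_j\|\le1,\qquad\|T_j^{-1}\|\le C_0,\qquad\|T_j(\mathbf y)-T_j(\mathbf 0)\|\le C_0\sup_{k\ge2^{j-1}}|y_k|.\tag{1}$$
Put $M_n=\partial_n\Psi(\mathbf 0)$ and $\varepsilon_n=e^{-\sqrt n}$. By (1), $\|M_n^{-1}\|\le n^C$ for $n\ge2$.

**Lemma 3.3.** *For all large $n$ there is $u_n\in\mathcal K\cap\Omega$ such that $v_n=M_nu_n$ satisfies $|v_n|\asymp\varepsilon_n$. Let $Y_N$ be the set of sequences with $y_n=0$ for $n<N$ and $y_n$ in the segment $[0,u_n]$ for $n\ge N$. Then*
$$\lim_{N\to\infty}\ \sup_{n\ge N,\ \mathbf y\in Y_N}\frac{|\partial_n\Psi(\mathbf y)u_n-v_n|}{|v_n|}=0.$$

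*Proof.* Let $a_k=\max_{0\le i<D}|M_nA^{k+i}w|$. Then $a_k\to0$, and $a_0\ge n^{-C}|w|>\varepsilon_n$ for large $n$. Since $A$ is invertible, the Cayley–Hamilton theorem gives $a_k\le Ca_{k+1}$ with $C$ independent of $n$. Take the first $k$ with $a_k\le\varepsilon_n$, and let $u_n=A^{k+i}w$ attain the maximum. Then $|v_n|\asymp\varepsilon_n$ and $|u_n|\le n^C\varepsilon_n$.

For the second claim, telescope:
$$\partial_n\Psi(\mathbf y)-M_n=\sum_{j=1}^lT_1(\mathbf y)\cdots T_{j-1}(\mathbf y)\big(T_j(\mathbf y)-T_j(\mathbf 0)\big)T_{j+1}(\mathbf 0)\cdots T_l(\mathbf 0).$$
By (1), $|T_{j+1}(\mathbf 0)\cdots T_l(\mathbf 0)u_n|\le C_0^j|v_n|$. The supremum in the statement is thus at most
$$\sum_{j\ge1}C_0^{j+1}\sup_{k\ge\max(N,2^{j-1})}k^Ce^{-\sqrt k},$$
which tends to zero by dominated convergence. □

We do not control the direction of $v_n$. The operation $\Phi$ compensates for this, because the vectors $L_iv_n$ span the chart whatever that direction is.

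**Proposition 3.1.** *The set $\mathcal K$ has non-empty interior.*

*Proof.* Take $\Phi$ from Lemma 3.2 at $y=\Psi(\mathbf 0)$. For large $N$, define on $Y_N^m$
$$X=\Phi\big(\Psi(\mathbf y^1),\dots,\Psi(\mathbf y^m)\big).$$
The set $\Psi(Y_N)$ shrinks to $y$ as $N\to\infty$. By Lemma 3.3, moving $y^i_n$ from $u_n/2$ to $u_n$ or to $0$ therefore changes $X$ by $\pm L_iv_n/2+o(\varepsilon_n)$, uniformly as $N\to\infty$.

Since the $L_i$ span all matrices, $\sum_i|\langle z,L_iv\rangle|\ge c|z||v|$ for all $z,v$. So there are $\kappa,C_1>0$ such that the following holds for large $N$ and $n\geq N$. Given any $z$, the $m$ coordinates of index $n$ can be moved from the midpoint to endpoints so that the change $\Delta$ of $X$ satisfies
$$\langle z,\Delta\rangle\ge\kappa\varepsilon_n|z|,\qquad|\Delta|\le C_1\varepsilon_n.$$
Choose $R$ with $\min(R^2,2\kappa R)\ge C_1^2+1$. Then take $N$ so large that $(R^2-1)\varepsilon_n^2\le R^2\varepsilon_{n+1}^2$ for all $n\ge N$.

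Start with $y^i_n=u_n/2$ for all $n\ge N$, and let $X_N$ be the value of $X$. Let $x$ be any point within $R\varepsilon_N$ of $X_N$. For $n=N,N+1,\dots$, move the coordinates of index $n$ as above with $z=x-X_n$, and call the new value $X_{n+1}$. If $|z|\le R\varepsilon_n$, then
$$|x-X_{n+1}|^2\le|z|^2-2\kappa\varepsilon_n|z|+C_1^2\varepsilon_n^2\le(R^2-1)\varepsilon_n^2\le R^2\varepsilon_{n+1}^2.$$
The middle inequality holds at $|z|=0$ and at $|z|=R\varepsilon_n$, hence in between by convexity.

Thus $X_n\to x$. The sequences $\mathbf y^i$ converge uniformly to sequences with all terms in $\mathcal K$, so $x\in\mathcal K$. □

### 3.3. The Decoder

*Proof of Theorem 3.1.* Applying a power of $A$ to the ball just found gives a non-empty open set $O\subseteq\mathcal K\cap\Omega$. Fix $y_0\in O$, and let $x_0$ be the fixed point of $\beta(y_0,\cdot)$ in $\Omega$. The set $\beta(O,x_0)$ is an open neighborhood of $x_0$. Inside it, choose a simplex $B$ with $x_0\in\mathring B$ whose vertices are rational points of $\mathbf P$.

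Each $x\in B$ equals $\beta(y,x_0)$ for some $y\in O$. The projective map $\beta(y,\cdot)$ is invertible because its derivative is, and its inverse depends continuously on $y$. Hence $x\in\beta([s],\mathring B)$ for every tree $s$ with $[s]$ close enough to $y$. By compactness, there are finitely many trees $s_i$, with directions in $O$, such that the contexts $g_i=\beta(s_i,\cdot)\in\Gamma$ satisfy
$$B\subseteq\bigcup_ig_i(\mathring B).$$
Starting from $x\in B$, we can therefore apply $k$ maps $g_{i_1}^{-1},\dots,g_{i_k}^{-1}$ in turn without leaving $B$. Each $g_i$ is a $1/4$-contraction of $\Omega$, so
$$|g_{i_1}\cdots g_{i_k}(z)-x|\le4^{-k}\operatorname{diam}\Omega\qquad\text{for all }z\in\Omega.\tag{2}$$

Let $U=\bigcup_{g\in\Gamma}g(\mathring B)$. This set is open and invariant, and (2) with $z=[s_1]$ gives $U\subseteq\mathcal K$. Any non-empty closed invariant set meets the chart by (Z), and so meets $\Omega$. By (2) it contains $B$, and hence $\overline U$. This proves i).

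A compact set $E\subset U$ is covered by the sets $g(\mathring B)$ with $g$ in a finite list, and these maps are Lipschitz. By (2), Algorithm 1 proves ii) for a suitable constant $k_0$.

**Algorithm 1** Decoding a direction

**Input:** $x\in E$ and $k\geq 1$
**Output:** a tree whose direction is within $2^{-k}$ of $x$

1. Find $g$ in the list with $g^{-1}x\in B$, and set $x\leftarrow g^{-1}x$.
2. Repeat $k+k_0$ times: find $i$ with $g_i^{-1}x\in B$, set $x\leftarrow g_i^{-1}x$, and insert $g_i$ into the hole of $g$.
3. Return $g[s_1]$.

For rational weights, each step multiplies a vector by fixed rational matrices and tests the signs of fixed rational linear forms. The numbers grow by $O(1)$ bits per step, which proves iii). □

We can also prescribe the length of $\mu(t)$, provided that contexts can both increase and decrease it.

**Corollary 3.1.** *Let $\mu$ be generic. Suppose that $\Gamma$ contains a matrix of spectral radius less than one and a matrix of spectral radius greater than one. Fix a vector $x$ with direction in $U$. For every $k\geq1$ there is a tree $t$ of size $O(k^2)$ such that $\mu(t)$ is within $2^{-k}$ of $x$ or of $-x$.*

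*Proof.* Let $\lambda_1,\lambda_2$ be the two eigenvalues of $\gamma$ of largest modulus. Put $\bar\gamma=\gamma/\lambda_1$ and $\vartheta=\lambda_2/\lambda_1$. Let $e^*$ be the form with kernel $H$ and $e^*(e)=1$, and write $\langle M\rangle=e^*Me$. Then $\bar\gamma^a=ee^*+O(|\vartheta|^a)$. The decoder gives a context $G\in\Gamma$ of size $O(k)$ such that the directions of $Ge$ and $x$ are within $2^{-k}$.

We first obtain a coarse adjustment of the length. By (Z), finitely many forms $M\mapsto\langle gMg'\rangle$ with $g,g'\in\Gamma$ span the dual of the matrix space. Apply them to the powers of the two given matrices. For every real $\ell$, this yields a context $G_\ell$ of size $O(|\ell|+1)$ with $\log|\langle G_\ell\rangle|$ and $\log\|G_\ell\|$ within a constant $C_2$ of $\ell$.

For the fine adjustment, use (Z) to choose $g,g'$ such that $\langle g\rangle\langle g'\rangle\ne0$ and the coefficient of $\vartheta^a$ in $\langle g\bar\gamma^ag'\rangle$ is non-zero. For large even $a$, the numbers
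$$\delta_a=\log\frac{\langle g\bar\gamma^ag'\rangle}{\langle g\rangle\langle g'\rangle}$$
have a common sign, and $|\delta_a|\asymp|\vartheta|^a$. By greedy subtraction, every number of this sign and of modulus at most $2C_2$ is within $2^{-k}$ of a sum of at most $N=O(k)$ terms $\delta_{a_i}$, with $a_i=O(k)$. Let $K$ be a large even multiple of $k$, and pad the sum to exactly $N$ terms with $a_i=K$. Consider
$$t=G\gamma^KG_\ell\gamma^K\prod_{i=1}^N\big(g\gamma^{a_i}g'\gamma^{2K-a_i}\big)[s_1].$$
Replacing the factors $\bar\gamma^K$ and $\bar\gamma^{2K-a_i}$ by $ee^*$ shows that $\mu(t)$ equals
$$Z\langle G_\ell\rangle\exp\Big(\sum_i\delta_{a_i}\Big)Ge,\qquad Z=\lambda_1^{2K(N+1)}\big(\langle g\rangle\langle g'\rangle\big)^Ne^*(\mu(s_1)),$$
up to a relative error $e^{O(k)}|\vartheta|^K\le2^{-k}$. The number $Z$ does not depend on $\ell$ or on the $a_i$, and $\log|Z|=O(k^2)$. We can thus choose $\ell=O(k^2)$, and then the $a_i$, so that the logarithm of the length is $\log|x|+O(2^{-k})$. Increasing $k$ by a constant ends the proof. □

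## 4. The Direction of a Large Random Tree

The trees of Section 3 were built for the purpose. We now show that typical trees also spread continuously. Throughout this section, $\mu$ is generic, positive and nonsingular.

**Theorem 4.1.** *Let $\mu$ be generic, positive and nonsingular. Let $t_n$ be drawn as in Section 2, from any series with positive weights conditioned on size $n$. Then $[t_n]$ converges in law to a measure $\nu$ with $\nu(U)=1$.*

*Let $\lambda\ne0$ be a linear form with non-negative coefficients, and let $\alpha$ be a linear form that is not a multiple of $\lambda$. Then the limit law of*
$$\frac{\alpha(\mu(t_n))}{\lambda(\mu(t_n))}$$
*is absolutely continuous. In particular, $\nu$ is absolutely continuous when $d=2$.*

For a hidden Markov tree with positive initial distribution $\lambda$, one can take $\pi=\lambda\circ\mu$ and $\alpha(x)=\lambda_qx_q$. The ratio is then the posterior probability of the root state $q$, and $\nu$ is the analogue for trees of the Blackwell measure.

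The proof shows that, at all sufficiently small scales, many independent subtrees affect the ratio at that scale. A single subtree smooths very little, but their effects multiply.

### 4.1. Contraction and Convergence

Identify positive directions with points of the open unit simplex. Fix a compact convex subset $J$ of it whose interior contains the directions of all $\mu(f)(x_1,\dots,x_p)$ with $x_i$ non-negative and non-zero. A partial map whose fixed arguments lie in $J$ is called *elementary*. The elementary matrices form a compact set of positive invertible matrices.

Let $\mathcal H$ be the set of functions $h=\alpha/\lambda$ with $\lambda$ non-negative and non-zero. Write $|h|$ for the oscillation of $h$ on $J$, and put $\omega=\alpha\wedge\lambda$. Up to additive and multiplicative constants, the non-constant elements of $\mathcal H$ form a compact family: take $\alpha,\lambda$ orthonormal. Hence $|h|\asymp|\omega|/|\lambda|^2$.

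A non-constant $h$ has no local extremum. By compactness, there are $0<\theta_0<\theta<1$ such that
$$\theta_0|h|\le|h\circ g|\le\theta|h|\qquad\text{for all elementary }g.\tag{3}$$
Let $G$ be a product of $k$ elementary matrices. Positivity gives $|\lambda G|\asymp|\lambda|\,\|G\|$. Therefore
$$|h\circ G|\asymp|h|\,\frac{|\omega G^\wedge|}{|\omega|\,\|G\|^2},\qquad\operatorname{diam}G(J)\le C\min\Big(\theta^k,\frac{\|G^\wedge\|}{\|G\|^2}\Big),\tag{4}$$
where the second estimate follows by taking the coordinate functions for $h$.

**Corollary 4.1.** *If $\mu$ is generic, positive and nonsingular, then every continuous function $\phi$ on $\mathbf P$ satisfies $\limsup_{|t|\to\infty}\phi([t])=\sup_U\phi$.*

*Proof.* The set $J$ is closed and invariant, so $\overline U\subseteq J$. A tree of height at least $k$ has the form $G[t']$ with the hole of $G$ at depth $k$. By (4), its direction is within $C\theta^k$ of $G(U)\subseteq U$. Conversely, the decoder approaches each point of $U$ by arbitrarily large trees. □

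Let $G_k$ be the context above the spine node of depth $k$. The nested sets $G_k(J)$ shrink to a point $X$, which we call the *value* of the infinite tree. Let $\nu$ be its law. The value of a finite tree is its direction, and the value of a node is that of its subtree.

Since $G_k$ is finite, any tree that agrees with the infinite tree to a sufficient depth has its direction in $G_k(J)$. Local convergence and (4) then give $[t_n]\to X$ in law.

Take $x\in\mathring B$. The context $g=g_{i_1}\cdots g_{i_k}$ in (2) sends a point of $B\subseteq J$ to $x$, so (4) gives $g(J)\subseteq U$ for large $k$. Almost surely, $g$ occurs somewhere along the spine. Hence $\nu(U)=1$.

It remains to prove absolute continuity.

### 4.2. Two Estimates

The first estimate measures the smoothing due to one finite subtree.

**Lemma 4.1.** *Let $Y$ be the value of a tree of law $\mathbb P_q$. For every $\delta>0$ there is $c_\delta>0$ such that $|\mathbb Ee^{\mathrm ih(Y)}|\le1-c_\delta|h|^{-\delta}$ for all $h\in\mathcal H$ with $|h|\ge1$.*

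*Proof.* Every tree has positive probability, and by (Z) the vectors of trees lie in no hyperplane. Compactness gives $\operatorname{Var}h(Y)\ge c|h|^2$. With $Y'$ an independent copy, $|\mathbb Ee^{\mathrm ih(Y)}|^2=\mathbb E\cos(h(Y)-h(Y'))$. It follows that
$$|\mathbb Ee^{\mathrm ih(Y)}|\le1-c|h|^2\qquad\text{when }|h|\le1.\tag{5}$$

Fix $m$, and repeat the following step while $|h|>1$. Look for the leftmost node at depth $m$, and declare failure if there is none. Otherwise, reveal its state and the context $G$ above it, replace $h$ by $h\circ G$, and pass to its subtree. Given what was revealed, this subtree is an unconditioned Galton–Watson tree.

By (B1), each step succeeds with probability at least $c/m$. By (3), there are at most $1+\log|h|/(m\log(1/\theta))$ steps. If $m$ is large enough in terms of $\delta$, all of them succeed with probability at least $c_\delta|h|^{-\delta}$. The final function then has oscillation in $[\theta_0^m,1]$, and we apply (5) conditionally. □

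The second estimate says that a linear form is rarely aligned with the strongly contracted directions.

**Lemma 4.2.** *For all $q$, $k\ge1$, $\omega\ne0$ and $0<\varepsilon<1$,*
$$\hat{\mathbb P}_q\big(|\omega G_k^\wedge|<\varepsilon|\omega|\,\|G_k^\wedge\|\big)\le Ck\varepsilon^c.$$

*Proof.* The event is empty for $d=2$, so let $d\ge3$. It is unchanged by scalars, so we regard $G_k$ as a product of elementary matrices. Their actions on $\Lambda^2V$ have condition number at most some $C_3>1$.

The states along the spine form a Markov chain with positive transitions. Cut the spine at the visits to a fixed state. The blocks are independent and identically distributed, and their lengths have exponential tails. Every context of depth one is a block with positive probability. Hence Theorem 2.2 applies to the action $M_i$ on $\Lambda^2V$ of the first $i$ blocks.

For $i\ge\ell\ge\ell_0$, apply that theorem to a basis of $\Lambda^2V$. For $i<\ell$, the blocks have total length at most $C\ell$ outside an event of probability $e^{-c\ell}$, and we use the condition number. In both cases, $|\omega M_i|\ge e^{-C\ell}|\omega|\|M_i\|$ with probability at least $1-Ce^{-c\ell}$. Thus, uniformly in $i$ and $\omega$,
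$$\hat{\mathbb P}_q\big(|\omega M_i|<\varepsilon^{1/2}|\omega|\,\|M_i\|\big)\le C\varepsilon^c.\tag{6}$$

Outside an event of probability $Ck\varepsilon^c$, the initial segment and each of the first $k$ blocks have length at most $\log(1/\varepsilon)/(4\log C_3)$. Then either $G_k^\wedge$ has condition number at most $\varepsilon^{-1/4}$, or $G_k^\wedge=M'M_iM''$ with $i\le k$, where $M'$ and $M''$ have condition number at most $\varepsilon^{-1/4}$. The initial factor $M'$ is independent of the blocks. Apply (6) to $\omega M'$ and sum over $i\le k$. □

### 4.3. Exploring the Tree Scale by Scale

Fix the function $h=\alpha/\lambda$ of Theorem 4.1, rescaled so that $|h|=1$, and let $\omega=\alpha\wedge\lambda$. For a node $u$, let $G_u$ be the product of the elementary matrices on the path from the root to $u$. The fixed arguments of these matrices are the values of the siblings. Define $G_{u,v}$ likewise for a descendant $v$ of $u$, and put $\omega_u=\omega G_u^\wedge$.

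Fix an integer $m_0$ with $\theta^{m_0}\le1/4$.

**Definition 4.1.** *Given a constant $a$, the infinite tree is $j$-regular if it has at most $j^4$ nodes of depth at most $m_0j$, and if*
$$|\omega_u|\,\|G_{u,v}^\wedge\|\le j^a|\omega_v|\tag{7}$$
*for every such node $v$ and every ancestor $u$ of $v$.*

**Lemma 4.3.** *If $a$ is large enough, then $\sum_j\hat{\mathbb P}(\text{the tree is not }j\text{-regular})<\infty$.*

*Proof.* Under $\mathbb P_q$, the expected size of a generation is bounded. Under $\hat{\mathbb P}$, the expected number of nodes of depth at most $m_0j$ is therefore $O(j^2)$. The first condition thus fails with probability $O(j^{-2})$.

Call a pair $(u,v)$ bad if $|\omega_v|<\varepsilon|\omega_u|\|G^\wedge_{u,v}\|$. The form $\omega_u$ is determined by the part of the tree outside the subtree at $u$. If $u$ and $v$ are on the spine, Lemma 4.2 applies conditionally on that part. If $u$ is off the spine, (B2) and Lemma 4.2 bound the expected number of bad $v$ at distance $k$ by $Ck\varepsilon^c$. So a bad pair of one of these two kinds exists with probability $O(j^4\varepsilon^c)$. This is summable when $\varepsilon$ is a suitable negative power of $j$.

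Any other path consists of a spine segment, one edge, and a segment off the spine. If neither segment is bad, then $|\omega_v|\ge c\varepsilon^2|\omega_u|\|G_{u,v}^\wedge\|$. □

We fix such an $a$. A *filling* $z$ of a prefix assigns a point of $J$ to each open leaf. It determines a value at every node, and hence matrices $G_u(z)$. The *influence* of $u$ is
$$I_u(z)=|h\circ G_u(z)|.$$
By (3), passing to a child multiplies the influence by a factor in $[\theta_0,\theta]$. Revealing more rules only restricts the possible values at the former open leaves. Consequently, a bound on $I_u$ that holds for all fillings still holds after such a refinement.

Let $\tau_0$ consist of the root, as an open leaf. In round $i$, we obtain $\tau_i$ from $\tau_{i-1}$ as follows. While some open leaf has $\max_zI_v(z)>2^{-i}$, reveal the rule at the leftmost such leaf. For $i\le2j$, the prefix $\tau_i$ has depth at most $m_0j$.

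**Lemma 4.4.** *There is a constant $a_1$ with the following property. If $j$ is large, the tree is $j$-regular and $1\le i\le2j$, then every open leaf $v$ of $\tau_i$ satisfies*
$$2^{-i}j^{-a_1}\le I_v(z)\le2^{-i}\qquad\text{for all fillings }z.\tag{8}$$

*Proof.* The upper bound holds by construction. Suppose that the rule at the parent $u$ of $v$ was revealed in round $i'\le i$. Let $\tau$ be the prefix just before this, and put $r=2^{-i'}$. All open leaves of $\tau$ have influence at most $2r$ for all fillings, and $I_u(z^*)>r$ for some filling $z^*$.

Let $z$ be the filling of $\tau$ by the true values. Put $R=rj^b$, where $b$ is a large constant. Let $x_0,\dots,x_k=u$ be the path from the root, and let $l$ be the first index with $I_{x_l}(z)\le R$. We claim that
$$I_{x_l}(z')\asymp I_{x_l}(z)\qquad\text{for all fillings }z'\text{ of }\tau.\tag{9}$$

Let $g_1,\dots,g_l$ and $g'_1,\dots,g'_l$ be the elementary matrices above $x_l$ for $z$ and $z'$. If an open leaf lies at distance $p$ below some $x_s$ with $s<l$, then $\theta_0^pR\le2r$. Hence $\theta^p\le Cj^{-b\eta}$, where $\eta=\log\theta/\log\theta_0>0$. Change the filling at one open leaf at a time. There are at most $j^4$ of them, so (4) gives
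$$\|g'_s-g_s\|\le\epsilon:=Cj^{4-b\eta}\qquad(1\le s\le l).$$
The entries of elementary matrices are bounded below, and $l\le m_0j$. For large $b$, we therefore have $\|g'_1\cdots g'_l\|\asymp\|g_1\cdots g_l\|$.

Put $\omega_s=\omega(g_1\cdots g_s)^\wedge$, and define $\omega'_s$ likewise. Then
$$\omega'_s-\omega_s=\sum_{p=1}^s\omega'_{p-1}\big((g'_p)^\wedge-g_p^\wedge\big)(g_{p+1}\cdots g_s)^\wedge.$$
Assume inductively that $|\omega'_{p-1}|\le2|\omega_{p-1}|$ for $p\le s$. Since $|\omega_{p-1}|\le C|\omega_p|$, inequality (7) gives
$$|\omega'_s-\omega_s|\le Cj^{a+1}\epsilon\,|\omega_s|\le|\omega_s|/2$$
for large $b$. This closes the induction, and (9) follows from (4).

By (9), $r<I_u(z^*)\le CR\theta^{k-l}$, so $k-l=O(\log j)$. Also $I_{x_l}(z)\ge\min(1,\theta_0R)\ge r$. Using (9) again, the influence of $v$ is at least $cr\theta_0^{k-l+1}\ge2^{-i}j^{-a_1}$ for every filling. □

Let $N_j$ be the number of open leaves of $\tau_j$. The next lemma shows that one infinite branch is enough to make $N_j$ large. Its proof compares a bottleneck of the infinite tree with the extinction of a finite one.

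**Lemma 4.5.** $\sum_j\hat{\mathbb P}(N_j\le j^{1/4})<\infty$.

*Proof.* Let $E_j$ be the event that $1\le N_j\le j^{1/4}$ and that (8) holds for $i=j$. By Lemmas 4.3 and 4.4, it suffices to show that $\sum_j\hat{\mathbb P}(E_j)<\infty$.

Run the same exploration under $\mathbb P$. For any possible outcome $\tau$, we have $\tau_j=\tau$ exactly when $\tau$ is a prefix of the tree. Since $E_j$ depends only on $\tau_j$, (B2) gives
$$\hat{\mathbb P}(E_j)\le Cj^{1/4}\,\mathbb P(E_j).$$

Under $\mathbb P$, let $\zeta$ be the first $i$ with $N_i=0$. On $E_j$, (B1) shows that with conditional probability at least $1/2$, all subtrees at the open leaves have height at most $Cj^{1/4}$. All their nodes then have influence at least $2^{-j}j^{-a_1}\theta_0^{Cj^{1/4}}$, so $j<\zeta\le j+C'j^{1/4}$. Thus
$$\sum_{M\le j<2M}\mathbb P(E_j)\le2\sum_{M\le j<2M}\mathbb P(j<\zeta\le j+C'j^{1/4})\le CM^{1/4}\,\mathbb P(\zeta>M).$$
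An open leaf of $\tau_M$ has depth at least $cM$ by (3), so $\mathbb P(\zeta>M)\le C/M$ by (B1). Hence $\sum_{M\le j<2M}\hat{\mathbb P}(E_j)\le CM^{-1/2}$, which is summable over powers of two. □

### 4.4. Proof of Absolute Continuity

Let $\chi$ be a smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\psi_\ell$ have Fourier transform $\chi(2^{-\ell}\xi)-\chi(2^{1-\ell}\xi)$, which is supported on $2^{\ell-1}\le|\xi|\le2^{\ell+1}$. The norm $\|\psi_\ell\|_1$ does not depend on $\ell$.

A probability measure $\eta$ with $\sum_{\ell\geq1}\|\eta*\psi_\ell\|_1<\infty$ is absolutely continuous, since it is then the limit of smooth functions converging in $L^1$. If $\eta$ is carried by an interval of length $R2^{-\ell}$ with $R\ge1$, and $|\hat\eta|\le\varepsilon\leq1$ on the support of $\hat\psi_\ell$, then
$$\|\eta*\psi_\ell\|_1\le CR\sqrt\varepsilon.\tag{10}$$
Indeed, $|\eta*\psi_\ell|\le C2^\ell\varepsilon$ everywhere. The points farther than $2^{-\ell}\varepsilon^{-1/2}$ from the interval contribute $O(\sqrt\varepsilon)$, by the decay of $\psi_0$.

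**Choosing independent subtrees.** Put $b=2a+3a_1+5$. For large $j$, set
$$j'=j+\lceil b\log_2j\rceil,\quad m=\lceil j^{1/8}\rceil,\quad r=2^{-j},\quad\sigma=2^{j-j'},\quad s=\sigma j^{a+a_1+1},\quad\rho_j=r\sigma j^{-a_1-1}.$$
Let $\mathcal G_j$ be the event that the tree is $j$-regular and that at least $m$ open leaves of $\tau_j$, off the spine, have an open leaf of $\tau_{j'}$ below them.

By (3), an open leaf of $\tau_j$ has such a descendant as soon as its subtree has height at least $C\log j$. Given $\tau_j$ and its spine leaf, this happens independently at the other open leaves, each time with probability at least $c/\log j$. Lemmas 4.3 and 4.5 and Chernoff's bound give
$$\sum_j\hat{\mathbb P}(\mathcal G_j^c)<\infty.\tag{11}$$

When they exist, let $u_1,\dots,u_m$ be the first $m$ such leaves, and let $v_i$ be the leftmost open leaf of $\tau_{j'}$ below $u_i$. Condition on $\tau_{j'}$, on its spine leaf, and on the subtrees at all its open leaves other than the $v_i$. The values $Y_i$ at the $v_i$ are then independent, and Lemma 4.1 applies to each. The matrices $K_i=G_{u_i,v_i}$ are fixed, and
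$$h(X)=F\big(K_1(Y_1),\dots,K_m(Y_m)\big).$$
Here $F:J^m\to\mathbb R$ is a quotient of multilinear forms whose denominator $Q$ has non-negative coefficients.

Suppose that some tree in $\mathcal G_j$ is consistent with the conditioning. Let $y=(y_1,\dots,y_m)$ be its values at the $u_i$, so that $y_i\in K_i(J)$. We record three facts.

(a) The oscillation of $F$ on $J^m$ is at most $mr$. The conditional law of $h(X)$ is carried by an interval of length $mr\sigma$. Both follow from the upper bound in (8).

(b) By (4), (7) and (8), $\operatorname{diam}K_i(J)\le Cj^aI_{v_i}/I_{u_i}\le s$.

(c) The function $h_i=\partial_iF(y)\cdot K_i(\cdot)$ belongs to $\mathcal H$, and $|h_i|\asymp I_{v_i}$.

To check (c), write $F$ as a function $\alpha'/\lambda'$ of its $i$-th variable, with the others fixed at $y$. Its increment from $y_i$ to $x$ equals $\frac{\lambda'(y_i)}{\lambda'(x)}\,\partial_iF(y)\cdot(x-y_i)$, and the first factor is bounded above and below on $J$.

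Let $1\le|\xi|\rho_j\le32$. By (c) and (8), $1\le|\xi h_i|\le j^{a_1+2}$. Lemma 4.1 with $\delta=1/(32(a_1+2))$ gives, for large $j$,
$$|\mathbb Ee^{\mathrm i\xi h_i(Y_i)}|\le1-m^{-1/2}.\tag{12}$$

**Bounding the nonlinear part.** Use $D$ affine coordinates on the simplex, and allow complex increments $w=(w_1,\dots,w_m)$. Write $F-F(y)=P/Q$, where $P$ is affine in each of its $m$ variables.

If $|w_i|\le c/m$ for all $i$, each monomial of $Q$ changes by a factor within $1/2$ of $1$. Since the coefficients are non-negative, $|Q(y+w)-Q(y)|\le Q(y)/2$. By (a), it follows that $|P|\le2mrQ(y)$ on $\prod_iJ_i$, where $J_i=y_i+(c/m)(J-y_i)$.

Each $J_i$ contains $y_i$ and a ball of radius $c'/m$. Any complex affine function $\varphi$ therefore satisfies
$$|\varphi(y_i+w_i)|\le(1+Cm|w_i|)\sup_{J_i}|\varphi|.$$
Applying this to each variable of $P$ in turn gives $|F(y+w)-F(y)|\le Cmr$ on the polydisc of radius $m^{-2}$.

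Let $S(w)=F(y+w)-F(y)-\sum_i\partial_iF(y)\cdot w_i$. On the smaller polydisc of radius $ms$, Cauchy's estimates along complex lines give
$$|\xi S(w)|\le C\rho_j^{-1}mr\,(m^3s)^2=Cm^7\sigma j^{2a+3a_1+3}\le1$$
for large $j$. Hence $e^{\mathrm i\xi S(w)}=\sum_{\mathbf k}c_{\mathbf k}w^{\mathbf k}$, summed over multi-indices, with $|c_{\mathbf k}|\le3(ms)^{-|\mathbf k|}$.

**Multiplying the gains.** Substitute $w_i=K_i(Y_i)-y_i$, whose coordinates are bounded by $s$ according to (b). Up to a constant phase,
$$e^{\mathrm i\xi h(X)}=\sum_{\mathbf k}c_{\mathbf k}\,w^{\mathbf k}\prod_{i=1}^me^{\mathrm i\xi h_i(Y_i)}.$$
The expectation of each term factors over $i$. We bound the $i$-th factor by (12) if $w_i$ does not occur in the monomial, and by the corresponding power of $s$ otherwise. Summing over $\mathbf k$ yields
$$|\mathbb Ee^{\mathrm i\xi h(X)}|\le3\Big(1-m^{-1/2}+\big((1-1/m)^{-D}-1\big)\Big)^m\le3e^{-\sqrt m/2}\tag{13}$$
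for the conditional law, when $j$ is large.

Finally, let $\eta$ be the unconditional law of $h(X)$. For large $j$, the number $\log_2(1/\rho_j)$ increases by between $1$ and $3$ at each step. Given a large $\ell$, take the largest $j$ with $1/\rho_j\le2^{\ell-1}$. Then $2^{\ell+1}\le32/\rho_j$, and each $j$ is used at most three times.

The conditionings consistent with no tree of $\mathcal G_j$ have total probability at most $\hat{\mathbb P}(\mathcal G_j^c)$. For the others, we use (a), (10) and (13). This gives
$$\|\eta*\psi_\ell\|_1\le C\,\hat{\mathbb P}(\mathcal G_j^c)+j^C\exp(-j^{1/16}/4).$$
By (11), these bounds are summable. Thus $\eta$ is absolutely continuous, and Theorem 4.1 is proved. □

## 5. Examples

**Branching is needed.** Take one constant with a positive vector, and two unary symbols with positive invertible matrices close to rank one. Condition (G1) holds for almost every such choice. The directions of strings of length at least $k$ are covered by $2^k$ sets of diameter $C\theta^k$, and $\theta$ can be made arbitrarily small. When $\theta<1/2$, the limit set has Hausdorff dimension less than one, and every limit law of a ratio is singular.

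**Branching alone is not enough.** Let $V$ be the space of $2\times2$ matrices, let a binary symbol act by matrix multiplication, and send the constants to positive invertible matrices. Condition (G2) holds, but the vector of a tree depends only on its string of leaves. The directions accumulate only at singular matrices, so $\mathcal K$ has empty interior. Thus (G1) cannot simply be dropped.

**The density can be rough.** Take uniform trees on $\{f(\cdot,\cdot),a\}$. With probability $4^{-k}$, the spine begins with $k$ copies of the context $f(\cdot,a)$. This confines $h(X)$ to an interval of length $\theta^k$. By Hölder's inequality, a density in $L^p$ would require $4^{-k}\le C\theta^{k(1-1/p)}$ for all $k$. For any given $p>1$, this fails for generic hidden Markov trees whose matrices are close enough to rank one.

## 6. Conclusion

For generic weights, trees occupy an open set of directions, and points of this set can be decoded by trees of optimal size. For generic positive nonsingular weights, the direction of a large random tree lies in this set with probability tending to one, and the limiting posterior probabilities have densities. This supports the proposal of Rabusseau and Denis to treat the representation space as a continuum, for a reason that is specific to trees.

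Two questions remain. Our decoder works for a fixed representation, and we give no bound on its constants in terms of the weights. For $d\ge3$, we prove that each ratio in Theorem 4.1 has a density, but not that $\nu$ has a joint density on the simplex.
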